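# A Second-Moment Proof of ε-Optimality for Modules of Learning Automata

Claude

*Autonomous unpublished manuscript*

***Abstract*— A short proof is given of the theorem of Thathachar and Arvind that the parallel reward–inaction algorithm for a module of learning automata is ε-optimal. Their setting is retained: independently acting members, a stationary environment with payoffs in [0, 1], and a unique best action with positive initial probability. The proof consists of a telescoping sum and one variance computation. It needs no subregular function and no martingale convergence theorem, and it is uniform in the module size. A brief supplement, which does use the classical exponential weight, recovers their numerical bound on the learning parameter with a better constant. A finite-time error bound is also derived in the same setting.**

## I. Introduction

A learning automaton (LA) draws actions from a probability vector and revises that vector according to the random payoffs it receives [1]. Under the linear reward–inaction ($L_{R-I}$) rule it may lock on to an inferior action. A small learning parameter makes this unlikely, but also makes learning slow. Thathachar and Arvind [2] addressed this conflict by letting a module of $n$ LA share one probability vector. Their main result [2, Theorem 1] is that the parallel algorithm is ε-optimal. Its accuracy is controlled by $\lambda/n$, where $\lambda$ is the learning parameter, so that $\lambda$ need not be small when the module is large.

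The usual proof of ε-optimality goes back to Norman [3]; see also [1], [4]. A sharply concave function of the probability of the best action is chosen and shown to be subregular, that is, nondecreasing in conditional mean, when the steps are small. This is the method of [2]. Oyarzun and Ruf [5] use the same device for a wide class of learning rules; applied directly to a module, their theorem requires $\lambda$ itself to be small. Lamberton, Pagès, and Tarrès [6, Theorem 2] take a different route for a single LA with two actions and binary payoffs. They bound the failure probability by estimating derivatives of a series of iterates of the transition operator.

This paper shows that no auxiliary function is needed. The probability of the best action is the sum of its initial value, an upward drift, and a noise. Since a probability cannot exceed one, the expected drift over all time is at most one. At each step the variance of the noise is at most a small multiple of the drift. The variance accumulated over all time is therefore small, and the noise is unlikely to cancel the initial value.

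The ingredients have precedents. The telescoping sum used below appears in [6, Proposition 2] and [5, Lemma 2.1], where it shows that the limit is 0 or 1. An informal explanation in terms of standard deviation and mean is offered in [5, footnote 8]. Second-moment estimates of the noise are used for decreasing step sizes in [6], [7]. General inequalities for processes whose variance is dominated by their drift are due to Dubins and Savage [8] and Hajek [9]. None of these results is invoked here. The contribution is the observation that the telescoping sum also bounds the total noise at a constant step size, which settles the theorem for every module size.

Section II describes the algorithm, proves the theorem and its two corollaries, and then treats the numerical bound and the speed of convergence. Section III concludes the paper.

## II. Algorithm for a Module of LA

The module has $n\ge 1$ members. They share the actions $\alpha_1,\ldots,\alpha_r$, $r\ge2$, and the action probability vector $p(k)$, with $p(0)$ given. At instant $k$, member $j$ selects an action $\alpha^j(k)$ and receives a payoff $\beta^j(k)\in[0,1]$. As in [2], the following hold conditionally on the history before instant $k$:

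- the $n$ pairs $(\alpha^j(k),\beta^j(k))$ are independent;
- each $\alpha^j(k)$ has distribution $p(k)$;
- the payoff to a member selecting $\alpha_i$ has a fixed mean $d_i$.

Let $\lambda\in(0,1]$ and $\tilde\lambda\triangleq\lambda/n$. With $I\{\cdot\}$ denoting the indicator function, the algorithm is

$$p_i(k+1)=p_i(k)+\tilde\lambda\sum_{j=1}^n\beta^j(k)\bigl(I\{\alpha^j(k)=\alpha_i\}-p_i(k)\bigr).\tag{1}$$

Since $\tilde\lambda\sum_j\beta^j(k)\le1$, the new vector is a convex combination of $p(k)$ and unit vectors. It is thus again a probability vector.

### A. Analysis

Let $\alpha_l$ be the best action and $\theta\triangleq d_l-\max_{i\ne l}d_i$. The algorithm is ε-optimal if, for every $\delta\in(0,1)$, all sufficiently small learning parameters give

$$\Pr\{p_l(k)\to1\}>1-\delta .$$

The long-run expected payoff is then within $\delta$ of $d_l$. The condition $p_l(0)>0$, implicit in [2], is necessary, because an action of probability zero is never selected.

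Let $E_k$ denote expectation given the history before instant $k$, and put

$$x_k\triangleq p_l(k),\qquad v_k\triangleq x_k(1-x_k),\qquad Y_k^j\triangleq\beta^j(k)\bigl(I\{\alpha^j(k)=\alpha_l\}-x_k\bigr).$$

Then (1) gives

$$x_{k+1}=x_k+\tilde\lambda\sum_{j=1}^nY_k^j.\tag{2}$$

*Lemma 1:* For all $j$ and $k$,

$$E_kY_k^j\ge\theta v_k,\qquad E_k|Y_k^j|\le2v_k,\qquad E_k\bigl[(Y_k^j)^2\bigr]\le v_k.\tag{3}$$

*Proof:* Conditioning on the selected action,

$$E_kY_k^j=x_k(1-x_k)d_l-x_k\sum_{i\ne l}p_i(k)d_i=x_k\sum_{i\ne l}p_i(k)(d_l-d_i)\ge\theta v_k .$$

Also, $|Y_k^j|\le|I\{\alpha^j(k)=\alpha_l\}-x_k|$, and the right side has conditional mean $2v_k$ and conditional mean square $v_k$. □

*Proposition 1:* If $\theta>0$, then

$$\sum_{k\ge0}Ev_k\le\frac1{\lambda\theta},\tag{4}$$

and with probability one $x_k$ has a limit, which is 0 or 1.

*Proof:* By (2) and (3), $\lambda\theta\,Ev_k\le Ex_{k+1}-Ex_k$. Summing over $k$ gives (4), since $x_k\in[0,1]$. Likewise, $E|x_{k+1}-x_k|\le2\lambda\,Ev_k$. Hence $\sum_k|x_{k+1}-x_k|$ and $\sum_kv_k$ have finite means and are finite with probability one. Thus $x_k$ converges and $x_k(1-x_k)\to0$. □

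*1) ε-Optimality:* It remains to show that the limit 0 is unlikely.

*Theorem 1:* Let $\theta>0$ and $p_l(0)>0$. For every $n\ge1$ and $\lambda\in(0,1]$,

$$\Pr\{p_l(k)\to1\}\ge1-\frac{\tilde\lambda}{\theta\,p_l(0)^2}.\tag{5}$$

In particular, algorithm (1) is ε-optimal.

*Proof:* Define the accumulated noise

$$M_k\triangleq\tilde\lambda\sum_{s<k}\sum_{j=1}^n\bigl(Y_s^j-E_sY_s^j\bigr).$$

Since $E_sY_s^j\ge0$, (2) gives

$$x_k\ge x_0+M_k.\tag{6}$$

The terms of $M_k$ are orthogonal. For different instants this follows by conditioning on the history before the later one, and for the same instant by conditional independence. Hence, by (3) and (4),

$$EM_k^2\le n\tilde\lambda^2\sum_{s<k}Ev_s\le\frac{\tilde\lambda}{\theta}.\tag{7}$$

If $x_k\to0$, then (6) forces $\liminf_kM_k^2\ge x_0^2$. By Fatou's lemma and (7),

$$x_0^2\Pr\{x_k\to0\}\le\tilde\lambda/\theta .$$

With Proposition 1, this is (5). □

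Both corollaries of the theorem in [2] can be read off from (5). In each, $p_l(0)>0$ and $\delta,\theta_0\in(0,1)$ are given.

*Corollary 1:* Fix $n\ge1$. Every $\lambda\in(0,1]$ with $\lambda<n\delta\theta_0p_l(0)^2$ gives $\Pr\{p_l(k)\to1\}>1-\delta$ in every environment with $\theta\ge\theta_0$.

*Corollary 2:* Fix $\lambda\in(0,1]$. Every module size $n>\lambda/(\delta\theta_0p_l(0)^2)$ gives the same conclusion.

*Remark 1:* Suppose several actions are optimal and at least one is not. Let $x_k$ be the total probability of the optimal actions, use the indicator of the optimal set in $Y_k^j$, and let $\theta$ be the gap to the best remaining action. Then (2) and (3) hold as before, the sums in Lemma 1 running over the suboptimal actions. All results of this paper therefore extend to this case, which is that of [2, Remark 4].

*Remark 2:* Independence of the members entered only in (7). For Theorem 1 it suffices that $Y_k^1,\ldots,Y_k^n$ be conditionally uncorrelated.

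*2) Bounds on the Learning Parameter and Module Size:* The theorem and its corollaries are now proved. The proof in [2] also yields a numerical condition for accuracy $1-\delta$, namely

$$\tilde\lambda<\frac{c(\theta)\,p_l(0)}{\ln(1/\delta)},\qquad c(\theta)\triangleq\sqrt{(1+\theta)^2+4\theta}-(1+\theta).\tag{8}$$

For small $\delta$ this allows much larger steps than (5) does. It too follows quickly from Lemma 1. The exponential weight below is that of [2], [3], and the series estimate is the familiar one from proofs of Bernstein's inequality; compare [10].

*Proposition 2:* Let $\theta>0$ and $t\triangleq2\theta/(1+\theta)$. For every $n\ge1$ and $\lambda\in(0,1]$,

$$\Pr\{p_l(k)\to1\}\ge1-e^{-t\,p_l(0)/\tilde\lambda}.\tag{9}$$

*Proof:* Note that $0<t\le1$ and $t/(2-t)=\theta$. Since $m!\ge2^{m-1}$, for $|y|\le1$,

$$e^{-ty}\le1-ty+y^2\sum_{m\ge2}\frac{t^m}{2^{m-1}}=1-t(y-\theta y^2).$$

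Thus $E_ke^{-tY_k^j}\le1$ by (3). By (2) and conditional independence, $Ee^{-tx_k/\tilde\lambda}$ is nonincreasing in $k$. Fatou's lemma gives $\Pr\{x_k\to0\}\le e^{-tx_0/\tilde\lambda}$, and Proposition 1 gives (9). □

Since

$$c(\theta)=\frac{4\theta}{\sqrt{(1+\theta)^2+4\theta}+1+\theta}<\frac{2\theta}{1+\theta},$$

condition (8) is sufficient, and it remains so with $c(\theta)$ replaced by the larger constant $t$. As $t$ increases with $\theta$, the conditions in Corollaries 1 and 2 may both be replaced by

$$\frac\lambda n<\frac{2\theta_0}{1+\theta_0}\cdot\frac{p_l(0)}{\ln(1/\delta)}.\tag{10}$$

This contains the explicit bounds on $\lambda$ and $n$ given in [2].

*3) Speed of Convergence:* In [2], the gain in speed is explained through an approximating differential equation. Inequalities (4), (6), and (7) give a bound for the algorithm itself.

*Theorem 2:* Under the assumptions of Theorem 1, for every $k\ge0$,

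$$E[1-p_l(k)]\le\frac{2}{n\tilde\lambda\,\theta\,p_l(0)\,(k+1)}+\frac{\tilde\lambda}{\theta\,p_l(0)^2}.\tag{11}$$

*Proof:* By (6), $2x_0x_s+M_s^2\ge x_0^2+(x_0+M_s)^2\ge x_0^2$. Multiplying by $1-x_s\in[0,1]$,

$$x_0^2(1-x_s)\le2x_0v_s+M_s^2 .$$

Take expectations and average over $s=0,\ldots,k$. The left side is then at least $x_0^2E[1-x_k]$, because $Ex_s$ is nondecreasing. By (4) and (7), the right side is at most $2x_0/(\lambda\theta(k+1))+\tilde\lambda/\theta$. □

*Remark 3:* Fix $0<\delta<1-x_0$ and $\tilde\lambda\le\delta\theta x_0^2/2$. Let $K$ be the first instant at which $Ex_k\ge1-\delta$. For $1\le n\le1/\tilde\lambda$,

$$\frac{4(1-\delta-x_0)}{n\tilde\lambda}\le K\le\frac{4}{n\tilde\lambda\,\theta x_0\delta}.$$

The upper bound follows from (11). The lower bound holds because the formula in the proof of Lemma 1 also gives $E_kY_k^j\le v_k\le1/4$. In this range, $K$ is therefore proportional to $1/(n\tilde\lambda)$ up to factors depending only on $\theta$, $x_0$, and $\delta$.

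### B. Comparison with the Earlier Proof

The proof in [2] uses the martingale convergence theorem and a comparison principle for subregular functions quoted from [1]. It then introduces a family of exponential functions, splits a moment generating function into two parts, applies three inequalities for the exponential, and solves a quadratic inequality.

The proof of Theorem 1 above replaces these steps by the sum (4) and the variance (7), and has no parameter to tune. A reader who wants the logarithmic bound needs only Lemma 1 and Propositions 1 and 2. That route keeps the exponential weight, but uses a single inequality for it.

The five-action example of [2] has $\theta=0.09$, $p_l(0)=0.2$, and $\delta=0.01$. Condition (8) admits $\tilde\lambda$ up to about $0.0067$, and (10) up to about $0.0072$. The variance bound (5) admits only $3.6\times10^{-5}$, so (10) is the appropriate condition for choosing parameters.

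## III. Conclusion

The ε-optimality of the parallel $L_{R-I}$ algorithm was derived, under the original assumptions and for every module size, from the fact that a bounded total drift allows only a small total noise. The same estimates gave a finite-time bound in which the limiting error term is governed by $\lambda/n$ and the transient term by $\lambda$. One further inequality recovered and slightly enlarged the known range of admissible learning parameters.
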